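# The price of rapid retraining: Optimal tradeoffs between cache size, gradient evaluations and accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $\delta$ of the training data is deleted, a model can be updated from information cached during training, from new gradient evaluations, or from both. We determine the exchange rate between these resources for smooth, strongly convex problems with $p$ parameters. With $q$ full gradient evaluations, reaching the retrained model within $O(\delta^{1+k})$ as $\delta\to0$ takes
$$\Theta\big(p^{\lceil k/(q+1)\rceil+1}\log(1/\delta)\big)$$
cached bits, for every fixed $q\ge0$ and $k>0$. The lower bound allows arbitrary caches, randomization and unlimited computation. For $k\le q+1$ we also find the leading constant, which is $k/(2(q+1))$. Finally, we show that a cache of $o(p^2)$ bits gives no worst-case improvement over Chebyshev iteration, which needs no cache.

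## 1 Introduction

Trained models often have to be recomputed after a few datapoints are removed. This happens when users withdraw their data, when outliers are discarded, and in resampling methods such as the jackknife. Removing a fraction $\delta=r/n$ of the data moves the model by $O(\delta)$, so a useful update should have an error well below this.

Two resources are available. One can store information during training, and one can return to the data and evaluate gradients. The DeltaGrad algorithm of Wu, Dobriban and Davidson (2020) combines them. It stores the optimization path, evaluates exact gradients periodically, and aims at error $o(\delta)$. Their work raises a basic question: *how much must be stored, and how many gradients must be evaluated, to reach a given order of accuracy?*

The difficulty is that a cache can hold any function of the data. Standard oracle lower bounds assume that the algorithm starts with no knowledge of the objective. Standard storage lower bounds assume that it cannot look at the data again.

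We answer the question for every order of accuracy and every fixed number of gradients. Table 1 summarizes the result. The two resources multiply: each additional power of $p$ in the cache is worth exactly $q+1$ orders of accuracy.

| Cache size | $q=0$ | $q=1$ | $q=2$ | general $q$ |
|---|---|---|---|---|
| from $0$ to $o(p^2)$ | $\delta$ | $\delta$ | $\delta$ | $\delta$ |
| from $Cp^2$ to $o(p^3)$ | $\delta^2$ | $\delta^3$ | $\delta^4$ | $\delta^{q+2}$ |
| from $Cp^{d+1}$ to $o(p^{d+2})$ | $\delta^{d+1}$ | $\delta^{2d+1}$ | $\delta^{3d+1}$ | $\delta^{d(q+1)+1}$ |

**Table 1.** The best power of $\delta$ achievable with $q$ gradient evaluations. Cache sizes are in words of $\log(1/\delta)$ bits.

### 1.1 Related work

Influence functions and Newton updates use the Hessian to reach error $O(\delta^2)$ (Koh and Liang, 2017; Guo et al., 2020; Sekhari et al., 2021). Higher derivatives give higher orders (Giordano et al., 2019). At the other extreme, Neel et al. (2021) keep only the model and take gradient steps. These works give upper bounds.

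The closest lower bound is due to Al Ahsan et al. (2026). They show that about $\frac{p(p+1)}2\log(1/\varepsilon)$ bits are needed for accuracy $\varepsilon$ when the update has no access to the data. This is the case $q=0$ of our Theorem 2, and our hard datasets also use deletable linear terms. They trade the cache against a message from a party holding all the data, and do not count gradient evaluations. Cherapanamjeri et al. (2025) study the storage needed to unlearn in general hypothesis classes.

Without a cache, the gradient complexity of quadratic problems is well understood (Nemirovski and Yudin, 1983; Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). We borrow two tools from this literature: the Wishart conditioning argument of Braverman et al., and random rotations of a spectrum that is hard for polynomials. Marsden et al. (2022) restrict the working memory of an optimizer. In our setting working memory is free, and the restriction is on what is known in advance.

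We handle the cache by guessing it and then solving many instances. This idea comes from lower bounds for computation with advice (see, e.g., Aaronson, 2005; De et al., 2010). The algorithm that matches our lower bound is classical defect correction (Stetter, 1978), applied to a rounded Taylor model.

**Contributions.**

1. **Optimal tradeoff:** We determine the cache size, up to a constant factor, for every order of accuracy and every fixed number of gradient evaluations (Theorem 1). To our knowledge, no superquadratic lower bound on the cache was known for this problem.
2. **Leading constant:** When the cache is of quadratic size, $q$ gradient evaluations reduce it by a factor of exactly $q+1$ (Theorem 2).
3. **Small caches:** Any fixed improvement over Chebyshev iteration requires $\Omega(p^2)$ bits (Theorem 3).

## 2 Algorithms

### 2.1 Setup

The training objective is $F(w)=\frac1n\sum_{i=1}^nF_i(w)$ for $w\in\mathbb R^p$, with minimizer $w^*$. A request removes a set $R$ of $r$ samples, and $\delta=r/n$. The retrained model $w^U$ minimizes
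$$\Phi(w)=F(w)-\frac1n\sum_{i\in R}F_i(w).$$

An **$(S,q)$-scheme** has two phases.

- *Training.* The scheme sees the whole dataset and stores $S$ bits. The model $w^*$ is kept exactly, free of charge.
- *Update.* The scheme receives the cache, $w^*$, the set $R$ and the functions $F_i$ for $i\in R$. It evaluates $\nabla F$ exactly at $q$ adaptively chosen points, and returns $\hat w$.

Both phases are arbitrary measurable maps, and they may share random bits. The scheme knows $p,n,r$ and the constants in our assumptions. It *achieves* an error bound if, for each dataset satisfying the assumptions and each request, $\|\hat w-w^U\|$ obeys the bound with probability at least $2/3$.

Vectors carry the Euclidean norm, and derivatives carry the operator norm. Logarithms are in base 2.

### 2.2 Defect correction with a cached Taylor model

Fix a target order $k>0$, not necessarily an integer, and set
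$$a=\frac{k}{q+1},\qquad d=\lceil a\rceil .$$

**Algorithm 1.**

*Training.* For $j=2,\dots,d+1$, round $\nabla^jF(w^*)$ to a symmetric tensor $T_j$ in a fixed net of accuracy $\delta^{a+2-j}$. Cache the indices of the $T_j$.

*Update.* Let $\tilde F(w)=\sum_jT_j[(w-w^*)^{\otimes j}]/j!$, and let $\mathcal B$ be the ball of radius $2\delta/\mu$ around $w^*$, with $\mu$ as in Assumption 1. Starting from $w_0=w^*$, compute
$$w_{s+1}=\arg\min_{w\in\mathcal B}\Big\{\tilde F(w)-\frac1n\sum_{i\in R}F_i(w)+\langle\nabla F(w_s)-\nabla\tilde F(w_s),w\rangle\Big\}$$
for $s=0,\dots,q$. Return $w_{q+1}$.

Since $\nabla F(w_0)=0$ is known, the update uses $q$ gradient evaluations.

### 2.3 Optimal rates for strongly convex objectives

**Assumption 1 (Strong convexity and smoothness).** Each $F_i$ is twice continuously differentiable with $\mu I\preceq\nabla^2F_i\preceq LI$. We normalize so that $0<\mu<1<L$.

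**Assumption 2 (Bounded gradients).** $\|\nabla F_i(w^*)\|\le1$ for all $i$.

**Assumption 3 (Bounded higher derivatives).** $\|\nabla^jF(w)\|\le1$ for all $w$ and all $3\le j\le j_{\max}$, where $j_{\max}\ge d+2$ is fixed.

For $j_{\max}=3$, these are essentially the regularity conditions of Wu et al. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $q,k,\mu,L,j_{\max}$ and the constant $C_0$ below. They may change from line to line.

#### 2.3.1 Results

**Theorem 1 (Optimal cache size for every order of accuracy).** *Fix an integer $q\ge0$ and reals $k,C_0>0$. Let $d=\lceil k/(q+1)\rceil$.*

*(i) For $\delta\le c$, Algorithm 1 has error at most $C\delta^{1+k}$ and caches at most $Cp^{d+1}\log(1/\delta)$ bits.*

*(ii) For $p\ge C$ and $\delta\le p^{-C}$, every $(S,q)$-scheme achieving error $C_0\delta^{1+k}$ has*
$$S\ge c\,p^{d+1}\log(1/\delta).$$

Part (ii) is our main result. Some condition making $n$ large compared with $p$ is necessary, since for $r=1$ one could store all $n$ retrained models.

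The proof hides a Gaussian tensor of order $d+1$ in the objective. We show that, unless a constant fraction of the relevant block of this tensor has been measured, the points at which the gradient can be predicted accurately form a very thin set. As a result, one evaluation is extremely unlikely to shrink the uncertainty about $w^U$ by much more than a factor $\delta^{d-1}$. A successful cache must make such unlikely events occur for about $p^d$ requests at once. Appendix A.4 gives the details.

### 2.4 Complexity analysis

Each subproblem in Algorithm 1 is smooth and strongly convex. So $O(\log(1/\delta))$ projected gradient steps solve it to accuracy $\delta^{1+k}$, which preserves the error bound. A step costs $O(p^{d+1})$ arithmetic operations and $r$ single-sample gradients. The retained data are read only $q$ times.

## 3 Sharp constants

The next two results concern caches of at most quadratic size. Both lower bounds hold already for quadratic losses.

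**Theorem 2 (Leading constant).** *There are $c,C>0$, depending only on $\mu$ and $L$, such that the following holds for all $p$, $q$, $\varepsilon\in(0,1)$ and $\delta\le c/p$. Every $(S,q)$-scheme achieving error $\varepsilon\delta$ has*
$$S\ge\Big(\frac{p^2}{2(q+1)}-3p\Big)\log\frac1\varepsilon-Cp^2 .$$
*In particular, fix $q$ and $0<k\le q+1$, and let $p\to\infty$ with $\delta\le c/p$. Then the optimal cache size for error $O(\delta^{1+k})$ is*
$$(1+o(1))\,\frac{k\,p^2}{2(q+1)}\log\frac1\delta,$$
*and Algorithm 1 attains it.*

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\varepsilon_q=1\Big/\mathsf T_{q+1}\Big(\frac{L+\mu}{L-\mu}\Big).$$

**Theorem 3 (Subquadratic caches do not help).** *Fix $q$. With $S=0$, Chebyshev iteration achieves error $(\varepsilon_q+C\delta)\|w^*-w^U\|$. Conversely, for every $\varepsilon<\varepsilon_q$ there is $c=c(\varepsilon,q,\mu,L)>0$ with the following property. If $p\ge1/c$ and $\delta\le c/p$, every $(S,q)$-scheme achieving error $\varepsilon\|w^*-w^U\|$ has $S\ge cp^2$.*

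## 4 Applications

### 4.1 Caching the optimization path

A path of $T$ iterates and gradients, stored in $b$-bit words, takes $O(Tpb)$ bits. Suppose that $Tb=o(p)$ and that $q$ is fixed. By Theorem 3, no use of this cache improves on the worst-case error ratio $\varepsilon_q$, which is available from $w^*$ alone. The same holds for diagonal Hessian approximations with $b=o(p)$, and for approximations of rank $o(p/b)$.

This does not contradict the $o(r/n)$ statement of Wu et al. They compare with the retrained iterate at time $t$, and their proof lets $t\to\infty$, so the number of exact gradients also grows. Theorem 3 shows that, with a subquadratic cache, this growth is necessary to reach the retrained minimizer within $o(r/n)$.

### 4.2 Bias reduction

The jackknife multiplies leave-one-out differences by $n-1$ to estimate a bias of order $1/n$. To control its error term by term, each leave-one-out model is needed to accuracy $o(n^{-2})$. Consider accuracy $O(n^{-1-k})$ with $1<k\le2$ and $n\ge p^C$. Producing these models without revisiting the data takes $\Theta(p^3\log n)$ bits. One gradient evaluation per model lowers this to $\Theta(p^2\log n)$.

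## 5 Conclusion

We have determined how cache size and gradient evaluations jointly limit the accuracy of retraining. A rounded Taylor model with defect correction is optimal at every order.

Our bounds are worst-case and count full gradients. Theorems 1 and 3 treat $q$ as a constant, and all three theorems treat $L/\mu$ as a constant. The leading constant for $d\ge2$, the dependence on a growing condition number, and the tradeoff for single-sample gradients remain open.

## References

- S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.
- A. Al Ahsan, I. F. Shihab, M. N. Swaqeeb. Curvature as decoder state: Exact cache–update frontiers for strongly convex unlearning. arXiv:2610.03952, 2026.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. *COLT*, 2025.
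- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- A. De, L. Trevisan, M. Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. *CRYPTO*, 2010.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- R. Giordano, M. Jordan, T. Broderick. A higher-order Swiss army infinitesimal jackknife. Preprint, 2019.
- C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
- P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
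- S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. *ALT*, 2021.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget. *NeurIPS*, 2021.
- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- H. Stetter. The defect correction principle and discretization methods. *Numerische Mathematik*, 1978.
- Y. Wu, E. Dobriban, S. Davidson. DeltaGrad: Rapid retraining of machine learning models. *ICML*, 2020.

# Appendix

## A Mathematical details

We write $\ell=q+1$, and $P_W$ for the orthogonal projector onto a subspace $W$. Notation introduced in A.3–A.6 is local to each subsection.

### A.1 Classical results

**Fact 1 (Covering).** A ball of radius $\rho$ in a $D$-dimensional normed space is covered by $(3\rho/\zeta)^D$ balls of radius $\zeta\le\rho$.

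**Fact 2 (Gaussian conditioning).** Reveal linear functionals of a standard Gaussian vector $J$ one at a time, choosing each from the earlier values and independent randomness. If $W$ is their span, then given the history, $P_WJ$ is known and $P_{W^\perp}J$ is standard Gaussian on $W^\perp$.

**Fact 3 (Wishart matrices;** Davidson and Szarek, 2001; Muirhead, 1982**).** Let $G$ be an $N\times D$ standard Gaussian matrix with $N\ge D$. With probability at least $1-2e^{-2}>2/3$, its singular values lie within $\sqrt D+2$ of $\sqrt N$. Write
$$G^\top G=\begin{pmatrix}\chi^2&\chi g^\top\\ \chi g&gg^\top+A'\end{pmatrix},\qquad\chi>0.$$
Then $\chi^2,g,A'$ are independent. They are respectively chi-squared with $N$ degrees of freedom, standard Gaussian, and Wishart with $N-1$ degrees of freedom.

**Fact 4 (Concentration;** Ledoux, 2001**).** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^D$ deviates from its mean by more than $s$ with probability at most $2e^{-cDs^2}$, for an absolute $c>0$.

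### A.2 Proof preliminaries

Fix $\mu<\mu'<1<L'<L$. Call a function $\Psi$ and vectors $b_1,\dots,b_M$ an *admissible instance* if
$$\nabla\Psi(0)=0,\qquad\mu'I\preceq\nabla^2\Psi\preceq L'I,\qquad\|\nabla^j\Psi\|\le1\ \ (3\le j\le j_{\max}),\qquad\|b_i\|\le1 .$$

**Lemma 1 (From deletion to equation solving).** *Suppose that $M\delta\le c(\mu,\mu',L',L)$. Each admissible instance defines a dataset satisfying Assumptions 1–3, with $w^*=0$, and $M$ requests such that:*

1. *Request $i$ reveals only $i$ and $b_i$, and its retrained model solves $\nabla\Psi(w^U)=\delta b_i$.*
2. *Evaluating $\nabla F$ is equivalent to evaluating $\nabla\Psi$.*

*Suppose also that a random instance is admissible with probability at least $2/3$. Then the random bits of a scheme can be fixed so that, with probability at least $1/8$, the instance is admissible and at least $M/2$ of these requests are answered within the scheme's error bound.*

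*Proof.* For each $i$, include $r$ copies of each of the two losses $\frac12\|w\|^2\pm\langle b_i,w\rangle$. Let the other $n-2Mr$ losses equal
$$\frac{\Psi(w)-(2M-1)\frac\delta2\|w\|^2}{1-2M\delta}.$$
Their Hessians lie between $\mu I$ and $LI$ when $M\delta$ is small. The average loss is $F=\Psi+\frac\delta2\|w\|^2$, so $w^*=0$ and the assumptions hold. Request $i$ deletes the copies with $+\langle b_i,w\rangle$, which leaves $\Phi=\Psi-\delta\langle b_i,\cdot\rangle$.

On an admissible instance, the expected number of failed requests is at most $M/3$. By Markov's inequality, at most $M/2$ fail with probability at least $1/3$. Since $\frac23\cdot\frac13\ge\frac18$, some value of the random bits has the stated property. ∎

In the lower bounds we fix the random bits in this way. We extend the update procedure arbitrarily to all cache strings and oracle answers, so that it always makes exactly $q$ queries.

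### A.3 Proofs of the upper bounds

**Theorem 1(i).** For $\delta\le1/2$, the function $\Phi$ is $\mu/2$-strongly convex and $\|\nabla\Phi(w^*)\|\le\delta$. Hence $w^U\in\mathcal B$.

Let $E=F-\tilde F$. On $\mathcal B$, Taylor's theorem and $a\le d$ give
$$\|\nabla^2E\|\le\sum_{j=2}^{d+1}\delta^{a+2-j}(2\delta/\mu)^{j-2}+(2\delta/\mu)^d\le C\delta^a .$$
So $\Phi-E$ is $\mu/4$-strongly convex on $\mathcal B$ for small $\delta$. The minimizer of $\Phi-E+\langle g,\cdot\rangle$ over $\mathcal B$ is therefore $(4/\mu)$-Lipschitz in $g$. It equals $w_{s+1}$ for $g=\nabla E(w_s)$, and $w^U$ for $g=\nabla E(w^U)$. Thus
$$\|w_{s+1}-w^U\|\le C\delta^a\|w_s-w^U\|,$$
and the final error is at most $C\delta^{1+a\ell}=C\delta^{1+k}$. By Fact 1, the cache size is at most
$$1+\sum_{j=2}^{d+1}\binom{p+j-1}{j}\Big[(a+2-j)\log\frac1\delta+\log(3L)\Big].\tag{1}$$
This is at most $Cp^{d+1}\log(1/\delta)$. For $d=1$, (1) also gives the upper bound in Theorem 2. ∎

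**First part of Theorem 3.** Let $\theta_1,\dots,\theta_\ell$ be the roots of $\mathsf T_\ell$ shifted to $[\mu,L]$. Set $w_0=w^*$ and $w_s=w_{s-1}-\nabla\Phi(w_{s-1})/\theta_s$. The first step needs no evaluation of $\nabla F$.

Step $s$ multiplies $w_{s-1}-w^U$ by $I-H_s/\theta_s$, where $H_s$ is an average of $\nabla^2\Phi$ over the segment between these two points. These matrices are bounded, so all iterates stay within $C\delta$ of $w^*$. Hence $\|H_s-\nabla^2F(w^*)\|\le C\delta$. The product of the $\ell$ matrices thus has norm at most
$$\max_{\lambda\in[\mu,L]}\prod_s|1-\lambda/\theta_s|+C\delta=\varepsilon_q+C\delta.\qquad∎$$

### A.4 Proof of Theorem 1(ii)

#### A.4.1 The hard distribution

Since $k>(d-1)\ell$, the constants
$$\gamma=\frac{k-(d-1)\ell}{q+3},\qquad\eta=\frac{\gamma}{300k}$$
are positive. Split vectors in $\mathbb R^p$ as $(x,z)$, where $x$ has $\lfloor\eta p\rfloor$ coordinates and $z$ has the remaining $m\ge p/2$.

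Let $\mathcal A$ be the family of $(d-1)$-element subsets of the coordinates of $x$. Define $\varphi(x)\in\mathbb R^{\mathcal A}$ by $\varphi_\alpha(x)=\prod_{j\in\alpha}x_j$. The indicator vector $\mathbf 1_\alpha$ satisfies $\varphi(\mathbf 1_\alpha)=e_\alpha$, a standard basis vector. For $d=1$ we have $\mathcal A=\{\emptyset\}$ and $\varphi\equiv1$. Since $\varphi(x)$ is a coordinate projection of $x^{\otimes(d-1)}$, its Lipschitz constant on a ball of fixed radius does not depend on $p$.

Let $\mathcal H=\mathbb R^{\mathcal A}\otimes\mathrm{Sym}_m$, where symmetric matrices carry the Frobenius inner product. Let $J=(J_\alpha)_{\alpha\in\mathcal A}$ be standard Gaussian in $\mathcal H$. Define
$$J(x)=\sum_\alpha\varphi_\alpha(x)J_\alpha,\qquad f(x,z)=\tfrac12z^\top J(x)z,\qquad\Psi(w)=\tfrac12\|w\|^2+p^{-d-1}\chi(\|w\|^2)f(w).$$
Here $\chi$ is a fixed smooth function equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Since $\Psi$ is affine in $J$, a gradient evaluation reveals at most $p$ linear functionals of $J$.

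Put
$$h=\Big\lfloor\frac{\eta p}{32\ell}\Big\rfloor,\qquad K=h|\mathcal A|,\qquad M=4K .$$
For large $p$ we have $cp^d\le K\le p^d$. Assign $4h$ of the $M$ requests to each $\alpha$. A request assigned to $\alpha$ has $b=(\mathbf 1_\alpha,u)/d$. The vectors $u$ are uniform in the unit ball of $\mathbb R^m$, independently of each other and of $J$.

Let $\mathcal E$ be the event $\|J\|\le2p^{(d+1)/2}$. It has probability at least $3/4$, since $\dim\mathcal H\le p^{d+1}$. The polynomial $f$ is homogeneous of degree $d+1$, and its coefficient tensor has Frobenius norm at most $\|J\|$. So on $\mathcal E$, the function $p^{-d-1}f$ and its derivatives are $O(1/p)$ on any ball of fixed radius. For large $p$ the instance is therefore admissible on $\mathcal E$, and Lemma 1 applies when $\delta\le p^{-C}$.

Consider a request $(\alpha,u)$ on the event $\mathcal E$. We have $\|w^U\|\le\delta/\mu<1$. By homogeneity, the rescaled solution $y^*=(d/\delta)w^U$ satisfies
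$$y^*+t\nabla f(y^*)=(\mathbf 1_\alpha,u),\qquad t=p^{-d-1}(\delta/d)^{d-1}.$$
As $\|y^*\|\le d/\mu$, the term $t\nabla f(y^*)$ is $O(1/p)$. Let
$$\Omega_\alpha=\{(x,z):\|x-\mathbf 1_\alpha\|\le c_*,\ \|z\|\le2\},\qquad\psi(x,z)=z+tJ(x)z,$$
where the constant $c_*\in(0,1]$ is chosen so that $\|\varphi(x)-e_\alpha\|\le1/10$ on $\Omega_\alpha$. For large $p$, on $\mathcal E$,
$$y^*\in\Omega_\alpha,\qquad\psi(y^*)=u,\qquad\psi\text{ is 2-Lipschitz on }\Omega_\alpha .\tag{2}$$

#### A.4.2 The gradient is predictable only on a thin set

Write $v\odot z=(vz^\top+zv^\top)/2$. Its Frobenius norm lies between $\|v\|\|z\|/\sqrt2$ and $\|v\|\|z\|$. For a subspace $W\subseteq\mathcal H$ and a point $y=(x,z)$, define the linear map
$$B_W(y):\mathbb R^m\to\mathcal H,\qquad v\mapsto P_{W^\perp}\big(\varphi(x)\otimes(v\odot z)\big).$$
We have $v^\top J(x)z=\langle J,\varphi(x)\otimes(v\odot z)\rangle$. So, given $P_WJ$, the vector $\psi(y)$ is Gaussian with covariance $t^2B_W(y)^\top B_W(y)$. The points at which it is mostly predictable form the set
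$$Y_\alpha(W,\sigma)=\{y\in\Omega_\alpha:\ B_W(y)\text{ has at most }m/4\text{ singular values greater than }\sigma\}.$$

Let $\omega_\alpha(W)=\operatorname{tr}(P_WP_{e_\alpha\otimes\mathrm{Sym}_m})$, which measures how much of $J_\alpha$ has been revealed. We have $\sum_\alpha\omega_\alpha(W)=\dim W$. Enlarging $W$ by one dimension increases $\omega_\alpha$ by at most 1.

**Lemma 2 (Thin sets).** *If $\omega_\alpha(W)\le\eta m^2$ and $0<\sigma\le1$, then $Y_\alpha(W,\sigma)$ is a union of at most $(C/\sigma)^{17\eta p}$ sets of diameter at most $C\sigma$.*

*Proof.* For an orthonormal basis $v_1,\dots,v_m$ of $\mathbb R^m$, define the quadratic form
$$Q(\zeta)=\sum_{i=1}^m\big\|P_W\big(e_\alpha\otimes(v_i\odot\zeta)\big)\big\|^2 .$$
It does not depend on the basis. It satisfies $Q(\zeta)\le m\|\zeta\|^2$ and $\operatorname{tr}Q=\omega_\alpha(W)$. Let $\Pi$ be its spectral projector for the eigenvalues above $m/16$. Then
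$$\operatorname{rank}\Pi\le16\eta m,\qquad Q(\zeta)\le m\|\Pi\zeta\|^2+\tfrac m{16}\|\zeta\|^2.\tag{3}$$

The pair $(x,\Pi z)$ ranges over a bounded set of dimension at most $17\eta p$. By Fact 1, we can split $\Omega_\alpha$ into $(C/\sigma)^{17\eta p}$ cells, on each of which $(x,\Pi z)$ varies by at most $\sigma$. Take $y=(x,z)$ and $y'=(x',z')$ in $Y_\alpha(W,\sigma)$ and in the same cell. It suffices to show that $\zeta=z-z'$ has norm at most $C\sigma$.

Each of $B_W(y)$ and $B_W(y')$ has norm at most $\sigma$ on a subspace of dimension at least $3m/4$. The two subspaces intersect in a subspace $V$ of dimension at least $m/2$. For a unit vector $v\in V$, write
$$\begin{aligned}e_\alpha\otimes(v\odot\zeta)={}&\varphi(x)\otimes(v\odot z)-\varphi(x')\otimes(v\odot z')\\&-(\varphi(x)-e_\alpha)\otimes(v\odot\zeta)-(\varphi(x)-\varphi(x'))\otimes(v\odot z').\end{aligned}$$
The projection of the right side onto $W^\perp$ has norm at most $\|\zeta\|/10+C_1\sigma$, for a constant $C_1$. The left side has norm at least $\|\zeta\|/\sqrt2$. Hence
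$$\big\|P_W\big(e_\alpha\otimes(v\odot\zeta)\big)\big\|\ge0.6\|\zeta\|-C_1\sigma .$$

If $\|\zeta\|\le10C_1\sigma$, we are done. Otherwise the right side is at least $\|\zeta\|/2$. Summing squares over an orthonormal basis of $V$ gives $Q(\zeta)\ge m\|\zeta\|^2/8$. By (3), $\|\zeta\|\le4\|\Pi\zeta\|\le4\sigma$. ∎

#### A.4.3 Main argument

Define the scales
$$\xi=\delta^\gamma,\qquad\sigma_s=\xi(\xi t)^s\quad(0\le s\le q+1).$$
They decrease in $s$, and $\sigma_{q+1}=(p^{-d-1}d^{1-d})^\ell\,\delta^{k-\gamma}$. So for $\delta\le p^{-C}$,
$$\sigma_{q+1}\ge(1+C_0d)\,\delta^k.\tag{4}$$
In particular, if a request is answered within $C_0\delta^{1+k}$, the rescaled output $\hat y=(d/\delta)\hat w$ is within $\sigma_{q+1}$ of $y^*$.

**One request.** Suppose that the functionals in a subspace $W_0$ have been revealed, and that $\omega_\alpha(W_0)\le\eta m^2/2$. Run the update procedure on a request $(\alpha,u)$ with some fixed cache string. Let $W_s$ be the span of $W_0$ and the functionals in the first $s$ queries. For large $p$,
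$$\omega_\alpha(W_s)\le\eta m^2/2+qp\le\eta m^2 .$$
Set
$$Y_{-1}=\emptyset,\qquad Y_s=Y_\alpha(W_s,\sigma_s)\ \ (0\le s\le q),\qquad Y_{q+1}=\{y\in\Omega_\alpha:\|y-\hat y\|\le\sigma_{q+1}\}.$$

By Lemma 2 and (4), for each $-1\le s\le q$ the set $Y_{s+1}\setminus Y_s$ contains a $C_2\sigma_{s+1}$-net $\mathcal N_s$ of itself with at most
$$N=(C/\delta^k)^{17\eta p}$$
points. We choose and order these nets by a fixed measurable rule. This is possible because the sets are semialgebraic in their parameters.

The key observation is that $W_{s+1}$ depends on the *location* of query $s+1$, but not on its answer. So for $s\ge0$, the net $\mathcal N_s$ is determined once $u$ and the first $s$ answers are known. The net $\mathcal N_{-1}$ is determined before $u$ is revealed.

**Many requests.** A *guess* consists of:

- a cache string;
- a set $I$ of at least $2K$ of the $M$ request indices;
- for each of $K$ rounds, a pair $(s,j)$ with $-1\le s\le q$ and $1\le j\le N$.

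There are at most $2^{S+M}((q+2)N)^K$ guesses. For a fixed guess we run the following experiment, in which $W$ always denotes the span of the revealed functionals. Initially $W=\{0\}$. Each round, with its pair $(s,j)$, has three steps.

1. Select the first unused request in $I$ whose $\alpha$ satisfies $\omega_\alpha(W)\le\eta m^2/2$. Set $W_0=W$.
2. If $s\ge0$, reveal $u$ and the answers to the first $s$ queries, using the guessed cache. Let $y_0$ be the $j$-th point of $\mathcal N_s$. If there is no such point, the round fails.
3. Reveal $\psi(y_0)$, and reveal $u$ if $s=-1$. The round *passes* if $\|\psi(y_0)-u\|\le2C_2\sigma_{s+1}$.

Step 1 is always possible. A round reveals at most $\ell p$ functionals, so $\dim W\le K\ell p$. The number of $\alpha$ with $\omega_\alpha(W)>\eta m^2/2$ is thus at most $2K\ell p/(\eta m^2)\le|\mathcal A|/4$. These $\alpha$ account for at most $K$ requests. Fewer than $K$ requests have been used, while $|I|\ge2K$.

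**A fixed guess rarely passes.** Condition on the earlier rounds. If $s=-1$, then $u$ is uniform in the unit ball and independent of $\psi(y_0)$. The round passes with probability at most $(2C_2\xi)^m$.

If $s\ge0$, condition also on step 2. Now $W=W_s$ and $y_0\in\Omega_\alpha\setminus Y_s$. By Fact 2, $\psi(y_0)$ is Gaussian, with standard deviation greater than $t\sigma_s$ along more than $m/4$ principal axes. The coordinates along these axes are independent. Each lies in a given interval of length $4C_2\sigma_{s+1}$ with probability at most $C\sigma_{s+1}/(t\sigma_s)=C\xi$.

In both cases the round passes with conditional probability at most $(C\xi)^{p/8}$, for small $\delta$. Whether it passes is known at the end of the round. So all $K$ rounds pass with probability at most $(C\xi)^{Kp/8}$.

**Some guess passes if the scheme succeeds.** Apply the averaging in Lemma 1 to the event $\mathcal E$. With probability at least $1/8$, $\mathcal E$ holds and at least $2K$ requests are answered accurately. In that case, guess the true cache and the set of those requests. Choose the pairs $(s,j)$ round by round, as follows.

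For the selected request we have $y^*\in Y_{q+1}$ and $y^*\notin Y_{-1}$. So $y^*\in Y_{s+1}\setminus Y_s$ for some $s$. Some point $y_0\in\mathcal N_s$ is within $C_2\sigma_{s+1}$ of $y^*$. By (2), the round passes with this $s$ and this point.

**Counting.** A union bound over guesses gives
$$\frac18\le2^{S+4K}\Big[(q+2)\,(C/\delta^k)^{17\eta p}\,(C\delta^\gamma)^{p/8}\Big]^K .$$
Since $\gamma/8-17\eta k>\gamma/16$, the bracket is at most $\delta^{\gamma p/16}$ for small $\delta$. Therefore
$$S\ge K\Big(\frac{\gamma p}{16}\log\frac1\delta-4\Big)-3\ge c\,p^{d+1}\log\frac1\delta.\qquad∎$$

### A.5 Proof of Theorem 2

Here and in A.6, we take $\Psi(w)=\frac12w^\top Aw$ for a random matrix $A$, and $M=2K$ independent uniform unit vectors $b_i$. A query is a product with $A$, and $x=\hat w/\delta$ estimates $A^{-1}b_i$.

Fix a cache string and $K$ of the requests, and process them in $K$ rounds. Suppose that, on admissible instances, success in round $i$ implies an event determined by the end of that round. Suppose that this event has probability at most $P_i$ given the earlier rounds. Lemma 1 and a union bound give $\frac18\le2^{S+2K}\prod_iP_i$, that is,
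$$S\ge\sum_{i=1}^K\log(1/P_i)-2K-3.\tag{5}$$

In this subsection, constants depend only on $\mu$ and $L$. The claim is trivial if $\ell>p$, so let $K=\lfloor p/\ell\rfloor\ge1$. Let $A=G^\top G/N$, where $G$ is an $N\times p$ standard Gaussian matrix and $N$ is a large constant multiple of $p$. By Fact 3, the instance is admissible with probability at least $2/3$.

**Elimination.** Start with $V_0=\{0\}$ and $A_0=A$. Treat the output $x$ of each round as its $\ell$-th query. To process a query $v$ at step $t$, pick a unit vector $u\perp V_t$ with $v\in V_{t+1}:=V_t+\mathbb Ru$. Reveal
$$A_tu=\lambda(u+y),\qquad y\perp V_{t+1},$$
and set $A_{t+1}=A_t-\lambda(u+y)(u+y)^\top$.

By induction, $A_t$ vanishes on $V_t$ and $A-A_t$ is known. So the history determines every answer. Also, the first $t$ vectors $u+y$ span $AV_t$.

By Fact 3 and rotation invariance, given the history, the restriction of $NA_t$ to $V_t^\perp$ is Wishart with $N-t$ degrees of freedom. Thus $y=g/\chi$, where $g$ is standard Gaussian in $V_{t+1}^\perp$ and $\chi^2$ is an independent chi-squared variable with $N-t$ degrees of freedom.

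**Residuals.** Define linear maps by $Z_0=I$ and $Z_{t+1}b=Z_tb-\langle Z_tb,u\rangle(u+y)$. Then $Z_t$ is known from the history and is the identity on $V_t^\perp$. Moreover,
$$\rho_t:=Z_tb\in V_t^\perp\cap(b+AV_t).$$
If $x\in V_t$ and $A\preceq LI$, it follows that
$$\|\rho_t\|^2/L\le\rho_t^\top A^{-1}\rho_t=\rho_t^\top(A^{-1}b-x).$$
So success implies $\|\rho_t\|\le L\varepsilon$ at the end of the round.

**Lemma 3 (Negative moments).** *Let $m\ge1$ be an integer with $2m<D:=p-t-1$. Given the history,*
$$\mathbb E\|\rho_{t+1}\|^{-2m}\le C^p\|\rho_t\|^{-2m}.$$
*For a fresh uniform unit vector $b$, we also have $\mathbb E\|Z_tb\|^{-2m}\le e^p$.*

*Proof.* A standard Gaussian vector $g$ in dimension $D>2m$ satisfies
$$\mathbb E\|g\|^{-2m}=\prod_{j=1}^m(D-2j)^{-1}\le1/m!.\tag{6}$$
Write $\rho_t=\beta u+z$ with $z\perp u$, so that $\rho_{t+1}=z-(\beta/\chi)g$. Put $\tau=\beta^2/\chi^2$. Given $\chi$, for every $s>0$,
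$$\mathbb Ee^{-s\|\rho_{t+1}\|^2}=(1+2s\tau)^{-D/2}\exp\Big(-\frac{s\|z\|^2}{1+2s\tau}\Big)\le\big(1+2s(\tau+\|z\|^2/D)\big)^{-D/2}.$$
The right side is the same transform for a centered Gaussian vector with variance $\tau+\|z\|^2/D\ge\|\rho_t\|^2/(\chi^2+D)$ in each coordinate. Integrate against $s^{m-1}\,ds$, use (6), and average over $\chi$:
$$\|\rho_t\|^{2m}\,\mathbb E\|\rho_{t+1}\|^{-2m}\le\frac{\mathbb E(\chi^2+D)^m}{m!}\le4^m\,\mathbb Ee^{(\chi^2+D)/4}\le C^p .$$

For the second claim, write $b=g'/\|g'\|$ with $g'$ standard Gaussian in $\mathbb R^p$. The map $Z_t$ has at least $p-t$ singular values that are at least 1. So $\mathbb E\|Z_tg'\|^{-2m}\le1/m!$ by (6). Also, $\|g'\|$ is independent of $b$, and $\mathbb E\|g'\|^{-2m}\ge p^{-m}$ by Jensen's inequality. Hence $\mathbb E\|Z_tb\|^{-2m}\le p^m/m!\le e^p$. ∎

In round $i$, every step has $D\ge p-i\ell$. Take $m_i=\max\{0,\lceil(p-i\ell)/2\rceil-1\}$. Lemma 3 and Markov's inequality allow
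$$P_i=(L\varepsilon)^{2m_i}C^{(\ell+1)p},$$
which is trivially valid when $m_i=0$. Finally,
$$p^2\ge\sum_{i=1}^K2m_i\ge\sum_{i=1}^K(p-i\ell-2)\ge\frac{p^2}{2\ell}-3p,\qquad K(\ell+1)p\le2p^2 .$$
Substituting in (5) proves the lower bound. The last assertion of the theorem follows from (1) and the choice $\varepsilon=C_0\delta^k$. ∎

### A.6 Proof of the lower bound in Theorem 3

Here constants may depend on $\varepsilon,q,\mu,L$. Choose $\mu',L'$ so close to $\mu,L$ that
$$\varepsilon':=1\Big/\mathsf T_\ell\Big(\frac{L'+\mu'}{L'-\mu'}\Big)>\varepsilon .$$

**The spectrum.** Let $\lambda_0<\dots<\lambda_\ell$ be the extremal points of $\mathsf T_\ell$ shifted to $[\mu',L']$. Let $\Lambda_0,\dots,\Lambda_\ell$ be their Lagrange basis polynomials. The signs of $\Lambda_j(0)$ alternate, so interpolating the shifted Chebyshev polynomial gives $\sum_j|\Lambda_j(0)|=1/\varepsilon'$. Thus $\pi_j=\varepsilon'|\Lambda_j(0)|$ defines a probability vector with positive entries.

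If $\deg Q\le\ell$ and $Q(0)=1$, then $\varepsilon'\le\sum_j\pi_j|Q(\lambda_j)|$ by interpolation. Therefore
$$\sum_j\pi_jQ(\lambda_j)^2\ge\varepsilon'^2.\tag{7}$$

Let $\nu$ be the probability vector proportional to $(\pi_j\lambda_j^2)_j$, and let $\eta\in(0,1/4)$ be a small constant. Fix a matrix $\bar A=\sum_j\lambda_j\Pi_j$ whose spectral projectors satisfy $|\operatorname{rank}\Pi_j/p-\nu_j|\le\eta$. Let $A=O\bar AO^\top$ for a Haar orthogonal matrix $O$. Take $K=\lfloor\eta p/(\ell+1)^2\rfloor$.

**Revealing the rotation.** Let $U$ be the span of all request vectors, queries, answers and outputs so far. We include the restriction of $O^\top$ to $U$ in the history.

- For a request $b$, reveal $b$ and $f_0=O^\top b$. Given the history, $f_0$ is uniform on the unit sphere.
- For the $s$-th query $v$, pick a unit vector $u\perp U$ with $v\in U+\mathbb Ru$. Reveal $f_s=O^\top u$, which determines $O^\top v$. Then reveal $Av=O(\bar AO^\top v)$.
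- Treat the output $x$ as the $\ell$-th query.

Each step reveals the image of a known vector under $O$ or $O^\top$. So $O$ remains uniform among the orthogonal matrices consistent with the history. In particular, for $s\ge1$, the vector $f_s$ is conditionally uniform on the unit sphere of $(O^\top U)^\perp$.

At all times, $O^\top U$ lies in the span of the vectors $\Pi_jf_s$ from the current and earlier rounds. This span has dimension at most $K(\ell+1)^2\le\eta p$.

**One round.** Let $\mathcal K$ be the span of the vectors $\Pi_jf_s$ from earlier rounds, and let $P=P_{\mathcal K^\perp}$. Then $P$ commutes with every $\Pi_j$, and $P\Pi_j$ is a projector whose rank is within $2\eta p$ of $\nu_jp$.

Each new $f_s$ is conditionally uniform on the unit sphere of a subspace of codimension at most $\eta p$. Apply Fact 4 to $f_0,\dots,f_\ell$ in turn. Except with probability $Ce^{-c\eta^2p}$, we obtain for all $j$ and all $s\ne s'$
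$$\big|\|P\Pi_jf_s\|^2-\nu_j\big|\le5\eta,\qquad|\langle P\Pi_jf_s,f_{s'}\rangle|\le\eta,\qquad\|\Pi_jf_0\|^2\le\nu_j+5\eta.\tag{8}$$
Vectors with different $j$ are orthogonal. So under (8), all real coefficients $c_{js}$ satisfy
$$\Big\|\sum_{j,s}c_{js}P\Pi_jf_s\Big\|^2\ge(1-C\eta)\sum_{j,s}\nu_jc_{js}^2,\tag{9}$$
where $C$ does not depend on $\eta$.

By induction over the $q$ answers,
$$O^\top x\in\mathcal K+\operatorname{span}\{\bar A^if_0:0\le i\le q\}+\operatorname{span}\{\Pi_jf_s:0\le j\le\ell,\ 1\le s\le\ell\}.$$
Hence $PO^\top(A^{-1}b-x)$ has the form in (9), with $c_{j0}=Q(\lambda_j)/\lambda_j$ for a polynomial $Q$ with $\deg Q\le\ell$ and $Q(0)=1$. By (9), (7) and (8),
$$\|x-A^{-1}b\|^2\ge(1-C\eta)\sum_j\frac{\nu_jQ(\lambda_j)^2}{\lambda_j^2}\ge(1-C\eta)\,\varepsilon'^2\sum_j\frac{\nu_j}{\lambda_j^2}\ge(1-C'\eta)\,\varepsilon'^2\|A^{-1}b\|^2 .$$

Fix $\eta$ so small that $(1-C'\eta)\varepsilon'^2>\varepsilon^2$. A round can then succeed only if (8) fails. Applying (5) with $P_i=Ce^{-c\eta^2p}$ gives $S\ge cp^2$ for large $p$. ∎
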